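# A SHORT PROOF OF FINITENESS FOR INNER SEARCH METHODS

Claude

*Autonomous unpublished manuscript*

Korytowski's main theorem on inner search says that Part A of these methods is finite under four conditions H1–H4, provided an optimal solution exists and the retention constant $r$ is at least the number $p$ of nontrivial constraints that can be active together. The theorem is reproved in full by examining one shortest stay of a constraint in the working set. The uniform time bound in H2 is not used. The test for unboundedness is also treated, and an example shows that $r\ge p$ cannot be weakened to $r\ge p-1$.

**1. Introduction.** The problem LLP of [2] is to minimize a linear cost $ax$ over the polyhedron

$$w=\{x\in R^n:\ A_jx\le b_j\ \ \forall j\in c_I,\quad A_jx=b_j\ \ \forall j\in c_E\},$$

where $c_I$ and $c_E$ are disjoint finite sets. A constraint $j$ is *active* at $x$ if $A_jx=b_j$. Write $c_A$ for the set of constraints active everywhere on $w$, so that $c_E\subset c_A$. Let $p$ be the largest number of constraints outside $c_A$ that are active at one point of $w$.

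Part A of an inner search method generates points $x^{(i)}\in w$ and working sets $E^{(i)}\subset c_I\cup c_E$, $i=1,2,\ldots$ We say that a constraint is *counted* at time $t$ if it lies in $c_I\setminus E^{(t)}$ and is active at $x^{(t)}$. The number of such constraints is $\alpha^{(t)}$. The hypotheses involve constants $c<0$, $r>0$ and a positive integer $k$, and are imposed whenever the iterations they mention exist.

H1. $a(x^{(i+1)}-x^{(i)})\le c\,|x^{(i+1)}-x^{(i)}|$.

H2. Some constraint of $c_I\setminus E^{(i)}$ is active at one of the points $x^{(i)},\ldots,x^{(i+k-1)}$.

H3. All constraints active at $x^{(i)}$ lie in $E^{(i+1)}$.

H4. A constraint of $E^{(i)}\setminus E^{(i-1)}$ lies in $E^{(l)}$ for every $l>i$ with $\sum_{t=i}^{l-1}\alpha^{(t)}<r$.

The main result of [2], its Theorem 10, states that such a sequence is finite if $r\ge p$ and LLP has an optimal solution.

The only earlier proof we know is the original one. It shows that an infinite sequence converges and that too many constraints are active at the limit. We keep this plan and the convergence step. What we replace is the counting, sketched in [2, Theorem 9] in four stages:

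1. find a counted constraint;
2. show that $r$ others become active within $kr$ iterations;
3. repeat the reasoning for each of these to see that they are distinct;
4. pass to constraints that are active infinitely often.

For general $k$, the first stage needs more than the appeal to H2 made there (see Section 4).

Several ideas used here have older sources. Retaining previously met constraints to prevent zigzagging goes back to Zoutendijk [5]. Attention to indices that keep entering and leaving is familiar from Bland's anticycling proof [1]. Condition H4 resembles first-in-first-out paging, and Lemma 1 below is akin to the fact that this rule, with memory $r$, makes at most $r$ faults while at most $r$ different pages are requested ([3], [4]).

Our aim is to do the counting by a single minimal choice. The proof has no case distinction, needs no estimate of elapsed time and relies on no cited result.

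**2. An auxiliary result.** A *stay* of a constraint $j$ is a finite interval of integers $I=\{u,\ldots,v\}$, $2\le u\le v$, such that $j$ belongs to $E^{(t)}$ for every $t\in I$ but to neither $E^{(u-1)}$ nor $E^{(v+1)}$. Taking $i=u$ and $l=v+1$ in H4 gives

$$\sum_{t\in I}\alpha^{(t)}\ge r\quad\text{for every stay } I. \tag{2.1}$$

LEMMA 1. *Let an infinite sequence $\{x^{(i)},E^{(i)}\}$ satisfy* H2–H4. *Let $S$ be the set of constraints that are active at infinitely many $x^{(i)}$ and absent from infinitely many $E^{(i)}$. Then $|S|\ge r+1$.*

Proof. For each $i$, H2 supplies a constraint absent from $E^{(i)}$ and active at time $i$ or later. Some constraint is supplied infinitely often, so $S\ne\emptyset$. A constraint outside $S$ is counted only finitely often, so after some time $T$ only members of $S$ are counted.

By H3, each member of $S$ is also present in infinitely many $E^{(i)}$, and therefore has stays beginning after $T$. Among all such stays of all members of $S$ choose a shortest one, say the stay $I$ of $j$.

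No constraint is counted at two times $s<t$ in $I$. Indeed, it would belong to $S$, be absent from $E^{(s)}$ and $E^{(t)}$, and be present in $E^{(s+1)}$ by H3. It would thus have a stay strictly between $s$ and $t$, shorter than $I$. The constraint $j$ is in the working set throughout $I$, so it is not counted there at all. Hence, by (2.1),

$$r\le\sum_{t\in I}\alpha^{(t)}\le |S|-1. \qquad\blacksquare$$

**3. Convergence of Part A.** We can now prove the main theorem.

THEOREM 2. *Let points $x^{(i)}\in w$ and sets $E^{(i)}\subset c_I\cup c_E$ satisfy* H1–H4 *with $r\ge p$. If the costs $ax^{(i)}$ are bounded below, in particular if* LLP *has an optimal solution, then the sequence is finite.*

Proof. Suppose it is infinite. Summing H1 gives

$$|c|\sum_{i\ge1}|x^{(i+1)}-x^{(i)}|\le ax^{(1)}-\inf_i ax^{(i)}<\infty,$$

so $x^{(i)}$ tends to a point $z\in w$. Every member of the set $S$ of Lemma 1 is active at $z$ by continuity. None lies in $c_A$, because H3 gives $c_A\subset E^{(i)}$ for $i\ge2$. Thus $|S|\le p\le r$, contrary to Lemma 1. ∎

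This finishes the proof of Theorem 10 of [2]. Theorem 9 of [2] follows as well, since $S$ provides more than $r$ constraints outside $c_A$ that are active at the limit of any convergent infinite sequence satisfying H2–H4.

For problems that may have no optimal solution, [2, Section 4] adds a checking algorithm and discusses finiteness informally. For completeness we prove this supplement too.

A *check* starts from the current point $v\in w$ and looks for a direction $d$ such that

$$ad<0,\qquad A_ld=0\ \text{ for every } l \text{ active at } v. \tag{3.1}$$

If there is none, the check *fails* and Part A goes on. If $v+sd\in w$ for all $s\ge0$, the cost is unbounded below and Part A stops. Otherwise $v$ moves to the last point of this ray in $w$, and the search for $d$ is repeated. Each move keeps the active constraints active and adds one with $A_ld>0$. The rank of the active rows therefore increases, so every check is finite.

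COROLLARY 3. *Let $r\ge p$. Let a check be made either after every $K$ iterations, for a fixed $K$, or after every iteration in which a constraint re-enters the working set. Assume that one of the following rules is used for all failed checks.*

(i) *The interrupted sequence is resumed, and it satisfies* H1–H4 *as a whole.*

(ii) *A new sequence is begun by a strictly cost-decreasing step from the final point of the check, and each sequence satisfies* H1–H4.

*Then Part A is finite, whether or not* LLP *has an optimal solution.*

Proof. An infinite run contains infinitely many checks. This is clear for periodic checks. For checks at re-entries, the last sequence would otherwise be infinite with finitely many re-entries, whereas a member of $S\ne\emptyset$ re-enters infinitely often.

All these checks fail. At the final point $v$ of a failed check, (3.1) has no solution, so $a$ vanishes on the common kernel of the active rows. Hence $av$ is determined by the set of active constraints and can take only finitely many values. Under (ii), however, these values strictly decrease. Under (i) they tend to $-\infty$, because $ax^{(i)}\to-\infty$ by H1 and Theorem 2, and a check never raises the cost. Both conclusions are impossible. ∎

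**4. Two examples.** Take $n\ge2$, the constraints $-x_j\le0$ for $j=1,\ldots,n$, and $a=(1,\ldots,1)$. Then $p=n$ and the origin is optimal. Put $x^{(i)}=2^{-i}y^{(i)}$, where $y^{(i)}\ge0$ and $ay^{(i)}=1$. The step from $x^{(i)}$ to $x^{(i+1)}$ lowers the cost by $2^{-i-1}$ and has length at most $3\cdot2^{-i-1}$. Thus H1 holds with $c=-1/3$.

4.1. *The bound on $r$.* Let $j(i)$ run cyclically through $1,\ldots,n$. Choose $y^{(i)}$ with its only zero in position $j(i)$, and let $E^{(i)}$ contain every constraint except $j(i)$. Then H3 holds, and H2 holds with $k=1$. Moreover, $\alpha^{(i)}=1$ for all $i$ and each entering constraint stays for $n-1$ iterations, so H4 holds with $r=p-1$. The sequence is infinite.

4.2. *Entries that are not counted.* Let $n=2$ and let $(y^{(i)},E^{(i)})$ run cyclically through

$$\big((0,1)^T,\{1\}\big),\quad \big((\tfrac12,\tfrac12)^T,\{1\}\big),\quad \big((1,0)^T,\{2\}\big),\quad \big((\tfrac12,\tfrac12)^T,\{2\}\big).$$

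Then H1–H3 hold with $k=3$, yet no constraint is ever counted. So H2 alone does not yield the counted constraint with which the original argument begins. The example violates H4, and it shows that a complete proof must apply H4 also to constraints that enter without having been counted. Inequality (2.1) covers both kinds of entry at once.

**5. Conclusions.** Under H1–H4 and a lower bound on the cost, an infinite sequence would give

$$r+1\le|S|\le p.$$

The first inequality comes from a shortest stay and the second from the finite length of the path. The constant $k$ plays no part in either. To exclude an infinite sequence, it is enough in H2 that some constraint outside $E^{(i)}$ be active at time $i$ or at any later time.
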